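# ATTRIBUTE-BLIND POLICY UPDATING THAT HARMS NO PROTECTED POPULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy update that helps on average can still hurt a protected subgroup. Certification methods prevent this by withholding the update, and at zero tolerance they may forfeit its entire gain. Exempting the affected subgroup is not an option when the policy may not use protected attributes. We study covariate-dependent rollouts when each protected population is a known reweighting of the permitted covariates. We ask how much of the candidate's *unconstrained* gain must be given up so that, with high probability, no protected population loses anything. For $H$ populations with weights bounded away from zero, a one-pass algorithm gives up $\widetilde O(\sqrt{pH/n})$, where $p$ is the candidate–incumbent disagreement probability and $n$ is the audit size. This is optimal up to logarithms. For an arbitrary family of populations, the price of protection vanishes if and only if a scale-sensitive separation dimension is finite at every scale. For all log-Lipschitz shifts in dimension $d$, the price is of exact order $p(np)^{-1/\max\{2,d-1\}}$. When $d\ge3$, this is polynomially smaller than the error of every simultaneous estimator of the protected gains. No result assumes any regularity of the treatment effect.

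## 1 INTRODUCTION

Safe policy improvement replaces an incumbent decision rule only when logged data support the change (Thomas et al., 2015; Metevier et al., 2019). The DiSPU framework (Anonymous, 2027) imposes this requirement on several protected subgroups at once. It builds lower confidence bounds of width about $\sqrt{p/n}$ and deploys a mixture of policies that satisfies the resulting constraints.

The most natural requirement, that no subgroup be harmed at all, remains out of reach. At zero tolerance, every method in the census-based experiment of that paper keeps the incumbent. Its lower bound shows that a safe choice of mixture weight can lose a constant fraction of the gain at every sample size. If the policy could read the protected attributes, it could keep the incumbent within a doubtful subgroup. That is often prohibited, and the candidates in the synthetic experiments of that paper are themselves attribute-blind. For a blind policy, any individual might belong to any subgroup, so exempting one subgroup means exempting everyone. This leads to the following question:

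> *Which families of populations can an attribute-blind update protect exactly, and how much of its gain does that protection cost?*

We answer it when the protected populations are covariate shifts of the audit population. The starting point is an identity. Suppose a population reweights the covariates by $q$, and we deploy the candidate with probability proportional to $1/q(x)$. The gain of that population is then proportional to the candidate's overall gain, whatever the treatment effect is. The work lies in doing this for many populations at once, from finite data, with no residual harm.

We make three **contributions**.

1. We give a one-pass algorithm that protects $H$ populations at the near-optimal price $\widetilde O(\sqrt{pH/n})$. If the audit logs record subgroup membership, a variant is safe even without the covariate-shift assumption.
2. We characterize the families, finite or infinite, that can be protected at vanishing price.
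3. We determine the price of protecting all log-Lipschitz shifts up to constants. The rate shows that constructing a harmless update can be polynomially easier than estimating the quantities that define harm.

## 2 RELATED WORK

**Safe policy improvement.** High-confidence methods estimate value differences and then impose constraints on them (Thomas et al., 2015; Metevier et al., 2019; Cho et al., 2025). The closest work is Anonymous (2027), whose paired score we use. Its regret bounds are relative to a constrained oracle and need either slack or a positive tolerance. Reeve et al. (2023) obtain pointwise safety when the effect is smooth. Our benchmark is unconstrained, our tolerance is zero, and our effect function is arbitrary.

**Learning with subgroup guarantees.** Decoupling and repair methods use group membership at decision time (Ustun et al., 2019; Globus-Harris et al., 2022). Multi-group learners compete with a benchmark on every group (Blum & Lykouris, 2020; Rothblum & Yona, 2021; Tosh & Hsu, 2022; Okoroafor, 2026). Related guarantees hold across reweighted populations (Mansour et al., 2008; Kim et al., 2022). These results allow each group an additive error, so a group may end up worse off than under the incumbent. Han et al. (2026) prove a no-harm property for a population-level bargaining solution.

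**Sources of the techniques.** The normalized weights in our rollout follow the time-selection construction of Blum & Mansour (2007) and the combining rule of Mansour et al. (2008). Very small loss against a single benchmark was studied by Even-Dar et al. (2008) and Kapralov & Panigrahy (2011). Our reserves resemble coin-betting wealth (Orabona & Pál, 2016) with a drawdown constraint (Grossman & Zhou, 1993). The separation dimension adapts the scale-sensitive dimensions of Alon et al. (1997), and Lemma 1 bounds a total sensitivity in the sense of Langberg & Schulman (2010). The lower-bound instance in Theorem 3 resembles one used by Rakhlin et al. (2017) for misspecified regression, where the same exponent appears as a lower bound.

## 3 PROBLEM SETUP

**Paired scores and rollouts.** Let $X\in\mathcal X$ be the covariates a policy may use. To avoid measurability questions we take $\mathcal X$ countable, for example a set of rational vectors. An incumbent $b$ and a candidate $\pi$ are fixed before the audit.

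With bounded outcomes, unconfoundedness, and known propensities bounded away from zero, each logged record yields a bounded paired doubly robust score $Z$ (Anonymous, 2027, Eq. 1). The score vanishes when $\pi(X)=b(X)$. Its conditional mean $\tau(x):=\mathbb E[Z\mid X=x]$ is the effect of switching from $b$ to $\pi$. We rescale so that $|Z|\le1$.

Let $\mathcal P_p$ be the set of all laws of $(X,Z)$ with $|Z|\le1$ and $\Pr(Z\ne0)\le p$. The audit consists of $n$ i.i.d. draws from an unknown member of $\mathcal P_p$. Throughout, $np\ge1$ and the failure level is $\alpha\in(0,1/4]$.

A *rollout* is a function $\lambda:\mathcal X\to[0,1]$. It applies $\pi$ with probability $\lambda(x)$ and $b$ otherwise. Its overall gain is $D(\lambda):=\mathbb E[\lambda(X)Z]$. Full deployment gains $W:=\mathbb E[Z]$.

**Protected populations.** A protected population is specified by a known weight $q:\mathcal X\to[0,\infty)$. Its covariate law is the audit law reweighted by $q$, and its effect function is $\tau$. Up to a positive factor, its gain is
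$$D_q(\lambda):=\mathbb E[q(X)\lambda(X)Z].$$
A subgroup with indicator $G$ has weight $q(x)=\Pr(G=1\mid X=x)$, provided $G$ does not modify the effect given $X$. Appendix B removes this proviso. Weights can also describe other sites or future populations.

Let $\mathcal Q$ be the protected family. We always include the constant weight $1$ in $\mathcal Q$.

**Definition 1 (Price of protection).** A rollout is *harmless* if $D_q(\lambda)\ge0$ for every $q\in\mathcal Q$ with $\mathbb E q(X)<\infty$. The *price* $\mathfrak R_{n,p}(\mathcal Q)$ is the infimum of all $r\ge0$ for which some possibly randomized rule $\widehat\lambda$ satisfies
$$\Pr\big(\widehat\lambda\text{ is harmless and }D(\widehat\lambda)\ge W-r\big)\ge1-\alpha\qquad\text{under every law in }\mathcal P_p.$$

The candidate itself need not be harmless. If it is not, the only harmless constant rollout is $\lambda=0$. That rollout shows $\mathfrak R_{n,p}\le p$, so the question is when and how fast the price tends to zero.

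## 4 RESERVE-WEIGHTED ROLLOUT

Consider a finite family $q_0\equiv1,q_1,\dots,q_H$ with values in $[0,1]$, and put $N=H+1$. Each population holds a reserve $u_s>0$. The current rollout is
$$\lambda(x)=\Big(1+\sum_{s=0}^H\frac{q_s(x)}{u_s}\Big)^{-1}.\tag{1}$$

This choice has two properties. First, $\lambda q_s\le u_s$, so no population is exposed beyond its reserve. Second, $1-\lambda=\sum_s\lambda q_s/u_s$, so any gain withheld from the overall population appears as relative growth of the reserves. The reserves can grow only by a polynomial factor, and hence little gain is withheld.

To cover sampling error, most of each new high in a reserve is set aside permanently. We track the high-water mark by $v_s$. For a seed $\delta\in(0,1]$, define
$$\ell=1+\lceil\log_2(2n/\delta)\rceil,\qquad K=2+4\log(2N\ell/\alpha),\qquad \varepsilon=\sqrt{NK\ell/(np)}.$$

**Algorithm 1: Reserve-Weighted Rollout**

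*Input:* audit records $(X_t,Z_t)_{t\le n}$, weights $q_s$, and parameters $p,\alpha,\delta$.

1. If $\varepsilon>1/4$, return $\overline\lambda=\widehat\lambda=0$. Otherwise set $u_s=v_s=\delta$ for all $s$.
2. For $t=1,\dots,n$, let $\lambda_t$ be the rollout (1). Then, for every $s$:
   - set $u_s\leftarrow u_s+\varepsilon\lambda_t(X_t)q_s(X_t)(Z_t-\varepsilon|Z_t|)$;
   - if $u_s>v_s$, replace both $u_s$ and $v_s$ by $(u_s+(K-1)v_s)/K$.
3. Set $\overline\lambda=n^{-1}\sum_t\lambda_t$. Set $\widehat\lambda=\overline\lambda$ if every $v_s\ge2\delta$, and $\widehat\lambda=0$ otherwise.

*Output:* the rollouts $\overline\lambda$ and $\widehat\lambda$.

The algorithm takes $O(nN)$ operations. To deploy $\overline\lambda$ on an individual, draw $t$ uniformly and use $\lambda_t$.

## 5 THEORETICAL ANALYSIS

We first analyze Algorithm 1, then characterize the protectable families, and finally treat smooth shifts. All proofs are in Appendix A.

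### 5.1 Finitely Many Protected Populations

**Theorem 1 (Protection in one pass).** *Under every law in $\mathcal P_p$, the following hold with probability at least $1-\alpha$.*

*(a) For arbitrary weights in $[0,1]$, $D_{q_s}(\overline\lambda)\ge-\delta$ for all $s$, and $D(\overline\lambda)\ge W-11\sqrt{pNK\ell/n}$.*

*(b) If all weights are at least $\underline q>0$ and $\delta=\underline q/n$, then $\widehat\lambda$ is harmless and*
$$D(\widehat\lambda)\ge W-12\sqrt{pNK\ell/n}.$$

The tolerance $\delta$ and the floor $\underline q$ enter only through logarithms. Corollary 1 shows that the dependence on $p$, $H$ and $n$ in (b) is optimal up to logarithms.

Given a library of $M$ candidates, each with disagreement at most $p$, one can first select the empirically best one on a separate split. By Bernstein's inequality this costs a further $O(\sqrt{p\log(M/\alpha)/n})$. The result then competes with the best candidate, safe or not, and therefore with the constrained oracle of DiSPU.

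### 5.2 Which Families Can Be Protected

Let $\mathcal C$ be the set of finite nonnegative combinations of members of $\mathcal Q$. Its elements describe mixtures of protected populations.

**Definition 2 (Separation dimension).** Points $x_1,\dots,x_m$ are *$\gamma$-separated* if for every $\sigma\in\{\pm1\}^m$ there are $q,q'\in\mathcal C$ with
$$\sigma_i\,\big(q(x_i)-q'(x_i)\big)>\gamma\,\big(q(x_i)+q'(x_i)\big)\qquad\text{for all }i.$$
Let $\dim_\gamma(\mathcal Q)$ be the supremum of such $m$.

We also need the class of bounded ratios and its worst-case Rademacher complexity:
$$\mathcal F=\{q/w:\ q,w\in\mathcal C,\ w>0,\ q\le w\},\qquad \operatorname{Rad}(m)=\sup_{x_1,\dots,x_m}\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\sigma_if(x_i)\Big|.$$

**Theorem 2 (Characterization).** *For every family $\mathcal Q$ and every fixed $p$, the price $\mathfrak R_{n,p}(\mathcal Q)$ tends to zero if and only if $\dim_\gamma(\mathcal Q)<\infty$ for all $\gamma>0$. More precisely, the following hold for $\gamma\in(0,1/2]$.*

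*(a) $\mathfrak R_{n,p}\le68\,\dim_{1/2}(\mathcal Q)\operatorname{Rad}(\lceil np\rceil)/(\alpha n)$.*

*(b) If $\dim_\gamma(\mathcal Q)=\infty$, then $\mathfrak R_{n,p}\ge p\gamma^2/20$ for every $n$.*

*(c) Always $\mathfrak R_{n,p}\ge\frac14\sqrt{p/n}$. For every integer $m$ with $640/\gamma^2\le m\le\dim_\gamma(\mathcal Q)$,*
$$\mathfrak R_{n,p}\ge\frac{\gamma^2}{80}\min\Big\{\frac p{\log(10m)},\ \sqrt{\frac{pm}{n\log(10m)}}\Big\}.$$

The obstruction is therefore the ability of the protected populations to tell individuals apart. The number of parameters in the family does not decide the matter.

**Corollary 1 (Examples).** *Below, $c$ and $C$ are positive absolute constants.*

*(a) For every $H\ge2$ there are $H$ subgroups, with membership probabilities at least $1/(5H)$ everywhere, whose price is at least $c\min\{p/\log H,\sqrt{pH/(n\log H)}\}$.*

*(b) If $\mathcal Q$ lies in an $r$-dimensional linear space, its price is at most $C\alpha^{-1}r^{3/2}\sqrt{p/n}$. This covers every finite family, with no floor on the weights, and all nonnegative polynomial weights of bounded degree on $\mathbb R^d$.*

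*(c) If $\mathcal X$ is infinite, the price of $\{q:1\le q\le\Gamma\}$ does not vanish for any $\Gamma>1$.*

*(d) If $\mathcal X\subset\mathbb R$ is infinite, the price of the one-parameter family $\{e^{\theta x}:\theta\in\mathbb R\}$ does not vanish.*

### 5.3 Protection Can Be Easier than Estimation

Let $\mathcal X$ consist of the rational points of $[0,1)^d$, and let
$$\mathcal Q_{\rm Lip}=\{q>0:\ |\log q(x)-\log q(x')|\le\|x-x'\|_\infty\text{ for all }x,x'\}.$$

**Theorem 3 (Exact rate for smooth shifts).** *With constants depending only on $d$ and $\alpha$,*
$$\mathfrak R_{n,p}(\mathcal Q_{\rm Lip})\asymp p\,(np)^{-1/\max\{2,\,d-1\}}.$$

The following familiar Wasserstein-type rate (cf. Dudley, 1969) provides the comparison.

**Proposition 1 (Estimation rate).** *For all estimators $(\widehat D_q)_q$ there is a law in $\mathcal P_p$ under which, with probability at least $2/5$,*
$$\sup_{q\in\mathcal Q_{\rm Lip},\ q\le1}|\widehat D_q-D_q(1)|\ge c\,p\,(np)^{-1/d}.$$

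For $d\ge3$, the price is polynomially smaller than the width of every simultaneous confidence band. When $d=3$ and $p=1$, protection costs $n^{-1/2}$, while estimation error is at least of order $n^{-1/3}$.

The reason is that a smooth shift can be harmed in a small region with positive average effect only if the effect oscillates there. Such oscillation is also an opportunity, since a rollout that follows the local empirical signs gains from it. Our rule tries this rollout. If it matches the candidate's value, its extra gain covers every shift. If it does not, the oscillation is small and the candidate itself is harmless in that region.

## 6 CONCLUSION

Under covariate shift, exact protection needs neither protected attributes at decision time nor a lasting loss of gain, precisely when the separation dimension is finite at all scales. We determined the worst-case price of $H$ positive weights up to logarithms, and the price of log-Lipschitz shifts up to constants.

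The results are theoretical and we report no experiments. The rule behind Theorem 2 is not claimed to be efficient, and the constants in Theorem 3 are large. The sharp dependence on $H$ at exactly zero tolerance, for weights with no floor, remains open between Corollary 1(a) and 1(b).

## A DETAILED PROOFS

We begin with two conventions.

In the upper bounds of Theorems 2 and 3 we assume $Z\in\{-1,0,1\}$. This loses nothing: replacing $Z$ by $\operatorname{sign}(Z)$ with probability $|Z|$, and by $0$ otherwise, preserves $\tau$ and membership in $\mathcal P_p$.

In every lower bound, $X$ is uniform on points $x_1,\dots,x_m$. Given $X=x_i$, the score is $0$ with probability $1-p$, and is otherwise a sign with mean $\theta_i$. We call this law $P_\theta$. It arises from a policy problem with a fair binary logging action, outcomes $Y(1)=-Y(0)=Z/2$, and a zero outcome regression. The incumbent plays $0$, and the candidate plays $1$ when an independent eligibility flag of probability $p$ is on.

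### A.1 Proof of Theorem 1

We allow slightly more general input, for use in Appendix B. Each record carries numbers $R_s\in[0,1]$ with $R_s\le\Lambda q_s(X)$, where $\Lambda\ge1$. Put $\varepsilon=\sqrt{\Lambda NK\ell/(np)}$ and $\eta=\varepsilon/\Lambda$, and use the update
$$u_s\leftarrow u_s+\eta\lambda_t(X_t)R_{st}(Z_t-\varepsilon|Z_t|).$$
Write $D_s(\lambda)=\mathbb E[R_s\lambda(X)Z]$. Algorithm 1 is the case $R_s=q_s(X)$, $\Lambda=1$.

If $\varepsilon>1/4$, the output is harmless and $W\le p\le4\varepsilon p$. We therefore assume $\varepsilon\le1/4$. Note that $\varepsilon\ge\varepsilon^2\ge\Lambda K/n$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ records. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+4x^2$. Apply Markov's inequality to the resulting exponential supermartingales. For any adapted sequence with $|x_t|\le1/2$, each of the following then holds with probability at least $1-e^{-z}$:
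$$\sum_t\mathbb E_tx_t\ge\sum_t(x_t-x_t^2)-z,\tag{2}$$
$$\sum_t\mathbb E_t[x_t-4x_t^2]\le\sum_t(x_t-x_t^2)+z.\tag{3}$$

**Pathwise facts.** Let $u_{st},v_{st}$ be the values before round $t$, and let $u_s,v_s$ be the final values. Define
$$y_{st}=\frac{\eta\lambda_t(X_t)R_{st}(Z_t-\varepsilon|Z_t|)}{u_{st}},\qquad\rho_t=\lambda_t(X_t)\sum_s\frac{R_{st}}{u_{st}},\qquad y_t=\sum_sy_{st}.$$
By (1), $0\le\rho_t\le\Lambda$. Hence $|y_t|\le\varepsilon(1+\varepsilon)<1/2$. For fixed $t$ the $y_{st}$ share a sign, so $|y_{st}|<1/2$ and the reserves stay positive by induction. The mark $v_{st}$ is nondecreasing and rises by at most $1$ per round. Thus $u_{st}\le v_{st}$ and $\delta\le v_s\le2n$.

The averaging step preserves $u+(K-1)v$. Therefore
$$\eta\sum_t\lambda_t(X_t)R_{st}(Z_t-\varepsilon|Z_t|)=u_s+(K-1)v_s-K\delta.\tag{4}$$
By concavity, the averaging step does not decrease $\log u+(K-1)\log v$. Since $\sum_sy_{st}^2\le y_t^2$,
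$$\sum_t(y_t-y_t^2)\le\sum_{t,s}\log(1+y_{st})\le NK\log(2n/\delta)\le NK\ell.\tag{5}$$

**Safety.** For each $s$ and each level $V\in\{\delta,2\delta,\dots,2^{\ell-1}\delta\}$, apply (2) with $z=\log(2N\ell/\alpha)$ to
$$x_t=(\eta/V)\,\lambda_t(X_t)R_{st}Z_t\,\mathbf 1\{v_{st}\le V\}.$$
Because $\lambda_tq_s\le u_{st}$, we have $|x_t|\le\varepsilon$, and so $x_t^2\le\varepsilon|x_t|$. With probability at least $1-\alpha/2$, all $N\ell$ inequalities hold.

On this event, choose for each $s$ the level with $v_s\le V<2v_s$. All the indicators then equal one. Using (4) and $K=2+4z$,
$$\eta nD_s(\overline\lambda)\ge(K-1)v_s-K\delta-2zv_s=K(v_s/2-\delta).\tag{6}$$
If $v_s\ge2\delta$, then $D_s(\overline\lambda)\ge0$. Hence $D_s(\widehat\lambda)\ge0$ for all $s$. In every case, $D_s(\overline\lambda)\ge-K\delta/(2\eta n)\ge-\delta/2$.

**Value.** We have $y_t^2\le2\eta\varepsilon\rho_t|Z_t|$, so $y_t-4y_t^2\ge\eta\rho_t(Z_t-9\varepsilon|Z_t|)$. Apply (3) to $y_t$ with $z=\log(2/\alpha)\le NK\ell$, and use (5). Provided $\mathbb E_t[\rho_t|Z_t|]\le p$, with probability at least $1-\alpha/2$,
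$$\frac1n\sum_t\mathbb E_t[\rho_tZ_t]\le9\varepsilon p+\frac{2NK\ell}{\eta n}=11\varepsilon p.\tag{7}$$
For Algorithm 1, $\rho_t=1-\lambda_t(X_t)$. The proviso therefore holds, and the left side of (7) equals $W-D(\overline\lambda)$. This proves (a).

For (b), it remains to treat the case in which some $v_s<2\delta$. Then $\lambda_t\le u_{st}/\underline q<2/n$ for every $t$. So $D(\overline\lambda)\le2p/n\le\varepsilon p$, and replacing $\overline\lambda$ by $0$ costs at most a further $\varepsilon p$. □

### A.2 Proof of Theorem 2: Upper Bound

Assume $k:=16\dim_{1/2}(\mathcal Q)<\infty$. Any single point is $1/2$-separated, so $k\ge16$.

**Lemma 1.** *If $g_1,\dots,g_L\in\mathcal C$ and $w=\sum_ig_i>0$, then $\sum_i\sup_xg_i(x)/w(x)\le k$.*

*Proof.* Fix any points $x_i$ and put $a_i=g_i(x_i)/w(x_i)\le1$. Discard the indices with $a_i=0$. Let $\tilde g_i=g_i/a_i$, so that $\tilde g_i(x_i)=w(x_i)$.

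Select each index independently with probability $a_i/8$. Call a selected index $i$ *good* if the sum of $\tilde g_j(x_i)$ over the other selected indices is at most $w(x_i)/4$. This sum has mean at most $w(x_i)/8$ and is independent of whether $i$ is selected. By Markov's inequality, the expected number of good indices is at least $\sum_ia_i/16$.

Fix an outcome with at least that many good indices. Given signs on them, let $q$ be the sum of the good $\tilde g_j$ with sign $+1$, and $q'$ the sum of those with sign $-1$. At each good $x_i$ we have $\sigma_i(q-q')\ge3w/4$ and $q+q'\le5w/4$. The good points are therefore distinct and $1/2$-separated, which gives $\sum_ia_i\le k$. □

For a signed measure $\nu$, write $\nu(f)=\int f\,d\nu$.

**Lemma 2.** *Let $\widehat\nu$ be a finite signed measure. Let $\mathcal B$ be the set of finite signed measures $\nu$ with $\sup_{f\in\mathcal F}|\nu(f)-\widehat\nu(f)|\le\epsilon$. There is a single rollout $\lambda$ such that, for every $\nu\in\mathcal B$ and every $|\nu|$-integrable $q\in\mathcal Q$,*
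$$\nu(\lambda q)\ge0\qquad\text{and}\qquad\nu(\lambda)\ge c_0:=\widehat\nu(1)-k\epsilon.$$

*Proof.* Each constraint is affine and continuous on the compact convex set $[0,1]^{\mathcal X}$. It therefore suffices to satisfy finitely many of them, say $\nu_i(\lambda q_i)\ge0$ and $\nu'_j(\lambda)\ge c_0$.

Suppose these are infeasible. Finite-dimensional separation gives $a_i,a'_j\ge0$ with
$$\sum_ia_i\nu_i(\lambda q_i)+\sum_ja'_j\big(\nu'_j(\lambda)-c_0\big)<0\qquad\text{for every rollout }\lambda.\tag{8}$$
Taking $\lambda=0$ shows that some $a'_j>0$. Normalize so that $\sum_ja'_j=1$.

List the nonzero functions among the $a_iq_i$ and the constants $a'_j$ as $g_l$, with associated measures $\tilde\nu_l$. Their sum is $w=1+\sum_ia_iq_i\ge1$, so $1/w$ is a rollout. With $s_l=\sup_xg_l(x)/w(x)$, we have $g_l/(s_lw)\in\mathcal F$. By Lemma 1,
$$\sum_l\tilde\nu_l(g_l/w)\ge\sum_l\big(\widehat\nu(g_l/w)-\epsilon s_l\big)\ge\widehat\nu(1)-k\epsilon=c_0.$$
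This contradicts (8) at $\lambda=1/w$. □

**Proof of (a).** Let $\widehat\nu(f)=n^{-1}\sum_tZ_tf(X_t)$ and $\nu(f)=\mathbb E[Zf(X)]$. Let $M$ be the number of nonzero scores, and let $m=\lceil np\rceil$. The function $\operatorname{Rad}$ is nondecreasing and subadditive, so $\operatorname{Rad}(M)\le(1+M/m)\operatorname{Rad}(m)$. By symmetrization,
$$\mathbb E\sup_{f\in\mathcal F}|\widehat\nu(f)-\nu(f)|\le\frac2n\,\mathbb E\operatorname{Rad}(M)\le\frac4n\operatorname{Rad}(m).$$
Output the rollout of Lemma 2 with $\epsilon=4\operatorname{Rad}(m)/(\alpha n)$. The sample space is countable, so this rule is measurable. By Markov's inequality, $\nu\in\mathcal B$ with probability at least $1-\alpha$. On that event the rollout is harmless. Since $1\in\mathcal F$, it also gains at least $W-(k+1)\epsilon$. As $k+1\le17\dim_{1/2}(\mathcal Q)$, this proves (a).

**Finite dimensions imply a vanishing price.** Let $\operatorname{fat}_\gamma(\mathcal F)$ be the largest number of points $x_i$, with levels $t_i\in[0,1]$, such that every sign pattern $\sigma$ admits an $f\in\mathcal F$ with $\sigma_i(f(x_i)-t_i)\ge\gamma$ for all $i$.

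Among such points, a fraction at least $1/\lceil1/\gamma\rceil$ have levels within $\gamma/2$ of a common $t\in[0,1]$. For $f=q/w$, put $q'=tw$. At these points,
$$\sigma_i(q-q')\ge\gamma w/2>(\gamma/5)(q+q').$$
Hence $\operatorname{fat}_\gamma(\mathcal F)\le\lceil1/\gamma\rceil\dim_{\gamma/5}(\mathcal Q)<\infty$.

We now use Theorem 1 of Mendelson & Vershynin (2003). For a class bounded by $1$, any probability measure, and $0<\gamma<1$, the $L_2$ covering number at scale $\gamma$ is at most $N_\gamma:=(2/\gamma)^{C\operatorname{fat}_{c\gamma}(\mathcal F)}$, with absolute constants $c,C$. The finite-class maximal inequality then gives
$$\operatorname{Rad}(m)/m\le\gamma+\sqrt{2\log(2N_\gamma)/m}\qquad\text{for every }\gamma.$$
So $\operatorname{Rad}(m)=o(m)$, and (a) gives $\mathfrak R_{n,p}\to0$. □

### A.3 Proof of Theorem 2: Lower Bounds

**The two-point bound.** Take $m=1$ and $\theta=\pm a$ with $a=1/(4\sqrt{np})$. The Kullback–Leibler divergence between the two sample laws is at most $4npa^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2\le1-2\alpha$. Under $-a$, harmlessness requires $\widehat\lambda(x_1)=0$. Under $+a$, that choice loses $pa$. Hence $\mathfrak R_{n,p}\ge pa=\frac14\sqrt{p/n}$.

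**The prior.** Let $x_1,\dots,x_m$ be $\gamma$-separated, with $m\ge640/\gamma^2$. Put $\beta=(1+\gamma)/(1-\gamma)\in[e^{2\gamma},3]$, and let $a\le1/10$ be chosen below. Draw the $\theta_i\in\{a\beta,-a\}$ independently, with odds $\beta^{-1/2}$ on the positive value. Then
$$\mathbb E\theta_i=\frac{a\sqrt\beta(\sqrt\beta-1)}{1+\sqrt\beta}\ge\frac{a\gamma}2,\qquad\operatorname{Var}\theta_i\le4a^2.$$
By Chebyshev's inequality, $W\ge pa\gamma/4$ with probability at least $9/10$.

**The posterior.** Given the data, the coordinates of $\theta$ are independent. Let $L_i$ be the likelihood ratio of $\theta_i=a\beta$ against $\theta_i=-a$. Then
$$\log L_i=\sum_{t:X_t=x_i}\log\frac{1+a\beta Z_t}{1-aZ_t}\le\sum_t\zeta_t,\qquad\zeta_t=\mathbf 1\{X_t=x_i\}\big(a(\beta+1)Z_t+a^2Z_t^2\big).$$
Given $\theta$, the $\zeta_t$ are i.i.d. with $|\zeta_t|\le5a$, mean at most $13a^2p/m$, and second moment at most $25a^2p/m$.

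Let $\mathcal E$ be the event that $\log L_i\le\gamma$ for all $i$. We arrange that $\Pr(\mathcal E)\ge9/10$.

- For (b), take $m\ge5n^2$ and $a=\gamma/5$. With probability at least $9/10$ no point is sampled twice, and then $\mathcal E$ holds.
- For (c), put $l=\log(10m)$, $a=(\gamma/20)\min\{1/l,\sqrt{m/(npl)}\}$ and $s=2l/\gamma\ge1$. Then $|s\zeta_t|\le1$, so $\mathbb E\exp(s\sum_t\zeta_t)\le\exp(38s^2a^2np/m)\le e^{l}$. Hence $\Pr(\log L_i>\gamma)\le e^{-l}=1/(10m)$ for each $i$.

**No nonzero rollout is likely to be harmless.** On $\mathcal E$, each $\theta_i$ is positive with posterior probability at most $1/2$. We can therefore couple two posterior draws $\theta,\theta'$ so that no coordinate is positive in both.

Set $\sigma_i=-1$ where $\theta_i>0$, and $\sigma_i=+1$ elsewhere. Let $q,q'$ be given by Definition 2. Where $\theta_i>0$, we have $\theta'_i=-a$ and $q'(x_i)>\beta q(x_i)$. Elsewhere, $\theta_i=-a$ and $q(x_i)>\beta q'(x_i)$. In both cases,
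$$\theta_iq(x_i)+\theta'_iq'(x_i)<0.$$
A harmless rollout has nonnegative gain for every weight in $\mathcal C$. So a rollout that is harmless under both $P_\theta$ and $P_{\theta'}$ must vanish at every $x_i$. On $\mathcal E$, any other rollout is thus harmless with posterior probability at most $1/2$.

Now let $r<pa\gamma/4$. When $W\ge pa\gamma/4$, the event in Definition 1 requires a harmless rollout that does not vanish on the support. Its probability under the prior is therefore at most $1/10+1/10+1/2<1-\alpha$. Hence $\mathfrak R_{n,p}\ge pa\gamma/4$, which gives (b) and (c).

Since $\dim_\gamma$ is nonincreasing in $\gamma$, part (b) also completes the equivalence. □

### A.4 Proof of Corollary 1

(a) Let $\mathcal X=\{1,\dots,H\}$ and $q_s(x)=\frac45\mathbf 1\{x=s\}+\frac1{5H}$. Given signs, let $q$ sum the weights with sign $+1$ and $q'$ those with sign $-1$. Then $q+q'=1$ and $\sigma_i(q-q')(i)\ge3/5$. So $\dim_{1/2}\ge H$, and Theorem 2(c) applies. For $H<2560$, use the two-point bound.

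(b) An $r$-dimensional linear space cannot realize all strict sign patterns on more than $r$ points. Hence $\dim_{1/2}\le r$. Applying the same fact to the functions $(x,t)\mapsto q(x)-tw(x)$ gives $\operatorname{fat}_\gamma(\mathcal F)\le2r$ for all $\gamma$. The covering bound above and Dudley's entropy integral give $\operatorname{Rad}(m)\le C\sqrt{rm}$. Now apply Theorem 2(a).

(c) Weights taking the values $1$ and $\Gamma$ make every finite set $\gamma$-separated for $\gamma<(\Gamma-1)/(\Gamma+1)$.

(d) Given distinct points $x_i$, put $g_j(x)=\exp(T(2x_jx-x_j^2))\in\mathcal C$. Then $g_j(x_i)/g_i(x_i)=e^{-T(x_i-x_j)^2}$. For large $T$, summing the $g_j$ by sign shows that the points are $1/2$-separated. □

### A.5 Proof of Theorem 3: Upper Bound

Constants may depend on $d$ and $\alpha$. If $np$ is bounded, $\lambda=0$ suffices, so assume $np$ is large. After changing $n$ by a constant factor, we may use two independent samples, each of Poisson$(n)$ size. The probability of running out of records is at most $\alpha/2$.

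Put $\bar d=\max\{d,3\}$. Choose $J$ with $2^{J}\asymp(np)^{1/(\bar d-1)}$, and let $\omega=p2^{-J}$. Our goal is price $O(\omega)$. Note that $\sqrt{p/n}\le C\omega$.

**Empirical signs.** For $I\subset\mathcal X$, define
$$\nu(I)=\mathbb E[Z\mathbf 1_I(X)],\qquad\mu(I)=\mathbb E[|Z|\mathbf 1_I(X)],\qquad s_I=\sqrt{\mu(I)/n}+1/n.$$
Let $h_I\in\{-1,0,1\}$ be the sign of the sum of the first-sample scores in $I$, and let $g_I=\nu(I)\,\mathbb Eh_I$. Signs of disjoint sets are independent.

**Lemma 3.** *We have $g_I\ge0$, $\ |\nu(I)|\le3g_I+\sqrt{3g_Is_I}$, and $\operatorname{Var}(\nu(I)h_I)\le9g_Is_I$.*

*Proof.* Drop $I$ from the notation. The case $\nu=0$ is trivial, so by symmetry assume $\nu>0$. Put $a=n\nu$ and $v=n\mu$.

The score sum $S$ is a difference of independent Poisson variables with means $(v\pm a)/2$. Thus $\Pr(S=j)\ge\Pr(S=-j)$ for every $j>0$. For $t=1/(1+\sqrt v+a)$, this gives
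$$\mathbb Eh\ge\mathbb E\sin(tS)=e^{-v(1-\cos t)}\sin(a\sin t)\ge at/3.$$
The last step uses $v(1-\cos t)\le1/2$ and $\sin x\ge0.84x$ on $[0,1]$. Hence
$$g\ge\frac{\nu^2}{3(s+\nu)}.\tag{9}$$
Solving this quadratic inequality gives the bound on $\nu$.

By Chebyshev's inequality, $\operatorname{Var}h\le4\Pr(S\le0)\le4v/a^2\le4s^2/\nu^2$. Therefore $\operatorname{Var}(\nu h)\le\min\{\nu^2,4s^2\}$. By (9), this is at most $9gs$, both when $\nu\le2s$ and when $\nu>2s$. □

**A multiscale bound on harm.** Partition $\mathcal X$ into dyadic cubes of side $2^{-16}$. There is a constant number of them, and gains add across cubes. It therefore suffices to treat one such cube $B$, with a sufficiently small constant failure probability.

For $16\le j\le J$, let $\mathcal I_j$ be the set of dyadic subcubes of $B$ of side $2^{-j}$. All sums over levels below range over $16<j\le J$. For a signed measure $\chi$ on $B$, define
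$$\|\chi\|=\sum_j2^{-j}\sum_{I\in\mathcal I_j}|\chi(I)|.$$

Normalize $q\in\mathcal Q_{\rm Lip}$ to equal $1$ at the lower corner of $B$. It is then $2$-Lipschitz on $B$. Let $q^{(j)}$ take, on each cube of $\mathcal I_j$, the value of $q$ at that cube's lower corner. Then $q^{(16)}=1$, $|q^{(j)}-q^{(j-1)}|\le2^{1-j}$ and $|q-q^{(J)}|\le2^{1-J}$. By telescoping, whenever $\chi$ has total variation at most $p$,
$$\chi(q)\ge\chi(B)-2\|\chi\|-2\omega.\tag{10}$$

**The exploratory rollout.** Set $\kappa_j=(2^{-j/4}+2^{-(J-j)/2})/10$. Then $\sum_j\kappa_j\le1$ and $2^{-j}\le\kappa_j/400$. Define
$$h=\sum_j\kappa_j\sum_{I\in\mathcal I_j}h_I\mathbf 1_I,\qquad g_j=\sum_{I\in\mathcal I_j}g_I,\qquad G=\sum_j\kappa_jg_j.$$
Thus $|h|\le1$ and $\mathbb E\nu(h)=G$.

Let $\bar s_j=\sum_{I\in\mathcal I_j}s_I$. By Cauchy–Schwarz, $\bar s_j\le\sqrt{p2^{j\bar d}/n}+2^{j\bar d}/n$. Since $np\asymp2^{J(\bar d-1)}$ and $\bar d\ge3$,
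$$4^{-j}\bar s_j\le C\omega\big(2^{-j/2}2^{-(J-j)(\bar d-3)/2}+2^{-(J-j)(\bar d-2)}\big)\le C\omega\big(2^{-j/2}+2^{-(J-j)}\big).$$
It follows that
$$U:=\sum_j4^{-j}\bar s_j/\kappa_j\le C\omega.$$
Restrict $\nu$ to $B$. Lemma 3 and two applications of Cauchy–Schwarz give
$$\|\nu\|\le\sum_j2^{-j}\big(3g_j+\sqrt{3g_j\bar s_j}\big)\le\frac{3G}{400}+\sqrt{3GU}.\tag{11}$$

Next we bound $\|h\nu\|$. Fix $I\in\mathcal I_j$ with $j\ge16$. The levels $i\le j$ of $h$ are constant on $I$, so they contribute at most $|\nu(I)|$ to $|(h\nu)(I)|$. The finer levels contribute
$$T_I=\sum_{i>j}\kappa_i\sum_{I'\in\mathcal I_i,\ I'\subset I}h_{I'}\nu(I').$$
Its mean $G_I$ is nonnegative, and $\sum_{I\in\mathcal I_j}G_I\le G$.

Within each level the signs are independent, and $s_{I'}\le s_I$. Lemma 3, Minkowski's inequality across levels, and $\sum_i\kappa_i\le1$ therefore give
$$\sqrt{\operatorname{Var}T_I}\le\sum_{i>j}\kappa_i\Big(9s_I\sum_{I'\in\mathcal I_i,\ I'\subset I}g_{I'}\Big)^{1/2}\le3\sqrt{s_IG_I}.\tag{12}$$
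Put $E=\sum_j2^{-j}\sum_{I\in\mathcal I_j}|T_I-G_I|$. Then
$$\|h\nu\|\le\|\nu\|+\frac G{400}+E,\qquad\mathbb EE\le3\sum_j2^{-j}\sqrt{G\bar s_j}\le3\sqrt{GU}.\tag{13}$$

Write $w=\nu(B)$ and $z=\nu(h)=T_B$. By (12), $z$ has mean $G$ and standard deviation at most $C\sqrt{G\omega}$. Combine (11) and (13) with the inequalities of Markov and Chebyshev, and use $C\sqrt{G\omega}\le G/16+4C^2\omega$. With the required probability,
$$2\max\{\|\nu\|,\|h\nu\|\}+2\omega\le G/8+C\omega,\qquad z\ge G/2-C\omega.$$

The second sample gives unbiased estimates $\widehat w,\widehat z$ of $w,z$, each with conditional variance at most $p/n\le C\omega^2$. So there is a known number $r=C'\omega$ such that, with the required probability, $|\widehat w-w|\le r$ and $|\widehat z-z|\le r$. By (10), on the same event,
$$\nu(q)\ge w-z/4-r,\qquad\nu(hq)\ge3z/4-r\qquad\text{for all normalized }q\in\mathcal Q_{\rm Lip}.\tag{14}$$

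**The decision on $B$.** There are three cases.

1. If $\widehat w\le4r$, use $\lambda=0$. This is harmless on $B$ and loses at most $5r$.
2. If $\widehat w>4r$ and $\widehat z\ge\widehat w$, use $\lambda=(1+h)/2$. Here $w\ge3r$ and $z\ge w-2r>0$. By (14), $\nu(\lambda q)\ge(w+z/2-2r)/2\ge0$. The gain is $(w+z)/2\ge w-r$.
3. If $\widehat w>4r$ and $\widehat z<\widehat w$, use $\lambda=1$. Here $w\ge3r$ and $z\le w+2r$. By (14), $\nu(q)\ge3w/4-3r/2\ge0$. The gain is $w$.

Summing over the cubes $B$ yields a harmless rollout with gain at least $W-C\omega$. □

### A.6 Proof of Theorem 3: Lower Bound

For $d\le3$, use Theorem 2(c). Let $d\ge4$. Take the grid of $m=M^d$ points with spacing $\gamma=1/M$, where $M=\lceil C_0(np)^{1/(d-1)}\rceil$ and $C_0$ is a large constant.

For any signs $\theta_i$, the values $1-\gamma\theta_i/4$ have a $1$-Lipschitz logarithm on the grid. By Lipschitz extension, they are the values of some $q_\theta\in\mathcal Q_{\rm Lip}$.

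Draw independent signs $\theta_i$ with mean $\gamma/16$, and sample from $P_\theta$. Put
$$S=\sum_i\widehat\lambda(x_i),\qquad T=\sum_i\widehat\lambda(x_i)\theta_i,\qquad E=T-\gamma S/16.$$
Harmlessness for $q_\theta$ means $T\ge\gamma S/4$. This implies $T\le\frac43|E|$.

Call a grid point *revealed* if it appears with a nonzero score. The expected number of revealed points is at most $np$. Given the data, the other signs keep their independent prior laws. Hence $\mathbb E|E|\le2np+\sqrt m$. By the inequalities of Markov and Chebyshev, with probability at least $1-1/10-1/16$,
$$|E|\le10(2np+\sqrt m)\qquad\text{and}\qquad W\ge p\,(\gamma/16-4/\sqrt m).$$

Our choice of $M$ gives $np/m\le\gamma/C_0$ and $m^{-1/2}\le\gamma^2\le\gamma/C_0$. On the event above, a harmless output therefore satisfies
$$W-D(\widehat\lambda)=W-pT/m\ge p\gamma/32$$
once $C_0$ is large. So no rule meets Definition 1 with $r<p\gamma/32$. Since $\gamma\asymp(np)^{-1/(d-1)}$, the proof is complete. □

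### A.7 Proof of Proposition 1

Use the same grid with $M=\lceil(10np)^{1/d}\rceil$ and uniform signs $\theta$. Let $\theta'$ flip every unrevealed sign. The pairs $(\theta,\text{data})$ and $(\theta',\text{data})$ have the same law. By Markov's inequality, at least half the points are unrevealed with probability at least $4/5$.

Extend the values $\frac12(1\pm\gamma\theta_i/4)$ to weights $q^\pm\in\mathcal Q_{\rm Lip}$ bounded by $1$. When half the points are unrevealed, the quantity $D_{q^+}(1)-D_{q^-}(1)$ differs between $P_\theta$ and $P_{\theta'}$ by
$$\frac pm\sum_i\frac{\gamma\theta_i}4(\theta_i-\theta'_i)\ge\frac{p\gamma}4.$$
The uniform estimation error is then at least $p\gamma/16$ under $\theta$ or under $\theta'$. These two events are equally likely, so each has probability at least $2/5$. □

## B EXTENSION TO HIDDEN EFFECT MODIFICATION

A protected attribute may change the effect even among individuals with the same permitted covariates. Suppose the audit logs record the subgroup indicators $G_1,\dots,G_H$, while the deployed policy still sees only $X$. Put $G_0=1$. Up to a positive factor, the gain of subgroup $s$ is $\mathbb E[G_s\lambda(X)Z]$.

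Let $p\ge\Pr(\pi(X)\ne b(X))$, and define
$$\tau_s(x)=\mathbb E[Z\mid X=x,\ G_s=1],\qquad\xi=\mathbb E\max_{0\le s\le H}\big(\tau(X)-\tau_s(X)\big)\ge0.$$
The number $\xi$ measures the effect modification that $X$ does not explain. It is zero under covariate shift.

**Proposition 2 (Safety without covariate shift).** *Let $q_s:\mathcal X\to[\underline q,1]$ be any fixed functions, with $\underline q>0$. Run the algorithm of Appendix A.1 with $R_s=G_s$, $\Lambda=1/\underline q$ and $\delta=\underline q/n$. With probability at least $1-\alpha/2$, $\mathbb E[G_s\widehat\lambda(X)Z]\ge0$ for every $s$. If moreover $q_s(x)=\Pr(G_s=1\mid X=x)$, then with probability at least $1-\alpha$ this holds together with*
$$D(\widehat\lambda)\ge W-\xi-12\sqrt{\frac{pNK\ell}{\underline q\,n}}.$$

*Proof.* The derivation of (6) used only $R_s\in[0,1]$ and $R_s\le\Lambda q_s(X)$. This gives the first claim.

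If the weights are the true membership probabilities, then $\mathbb E_t[\rho_t\mid X_t]=1-\lambda_t(X_t)$. Since $Z_t$ vanishes outside the disagreement region, $\mathbb E_t[\rho_t|Z_t|]\le p$, and (7) applies. Moreover,
$$\mathbb E_t[\rho_tZ_t]=\mathbb E_t\Big[\lambda_t(X_t)\sum_s\frac{q_s(X_t)\tau_s(X_t)}{u_{st}}\Big]\ge\mathbb E_t\big[(1-\lambda_t(X_t))\tau(X_t)\big]-\xi=W-D(\lambda_t)-\xi.$$
The rest of the proof of Theorem 1(b) is unchanged. □

The term $\xi$ cannot be dropped. Consider the instance in Theorem 2 of Anonymous (2027), with the subgroup indicator hidden from the policy and $\alpha\le1/8$. There $\xi\le\Gamma$, and every safe rule forfeits the whole gain $\Gamma$ with probability at least $5/8$. That impossibility result thus rests on hidden effect modification. When $\xi=0$, the loss vanishes at rate $\sqrt{p/n}$ up to logarithms.
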